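# Optimal pure state estimation with four measurement bases and a sample size linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gill-Massar bound (GMB), $(d-1)/N$, is the benchmark for the mean infidelity with which a $d$-dimensional pure state can be estimated from $N$ copies. A recent adaptive protocol approaches it for $N\gg d^2$, using $7d-3$ outcomes or seven bases. We prove that four randomized bases, measured on single copies, attain the GMB for every pure state as soon as $N\gg d$. This is the whole range in which the infidelity can be small. With five bases, the relative excess over the GMB, and over the best collective measurement, is $\mathcal O((d/N)\log(N/d))$. The bounds are non-asymptotic, have absolute constants, and come with a high-probability version. A variant with three measurement settings needs about $(3+\gamma)d$ outcomes, for any fixed $\gamma>0$.

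## I. Introduction

Characterizing a source of pure states costs copies and measurement settings. For $N$ copies of a $d$-dimensional state, the Gill-Massar bound (GMB) gives the optimal leading term $(d-1)/N$ of the mean infidelity [1]. Even collective measurements have worst-case mean infidelity at least $(d-1)/(N+d)$ [2–4]. Accurate estimation therefore requires $N\gg d$, and one may ask whether a few single-copy settings reach the GMB throughout this range.

For fixed $d$ and $N\to\infty$, the GMB is attained by a covariant measurement with a continuum of outcomes [3] and by two-stage adaptive methods [1,5,6]. Near a known state, it is attained by a Fisher symmetric measurement (FSM), which can be realized with $2d-1$ outcomes or two bases [7]. No single-copy measurement with finitely many outcomes is Fisher symmetric at every state [8].

The closest earlier work is that of Vargas, Delgado and Pereira [9]. Their three-stage protocol uses one basis and three FSMs, which amounts to $7d-3$ outcomes or seven bases. They obtain a relative correction to the GMB of order $(d^2/N)^{2/3}$, which vanishes for $N\gg d^2$. That bound is asymptotic: it uses a Gaussian approximation of the maximum likelihood estimator and a numerically evaluated mismatch term.

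Later work gave finite-sample guarantees for fixed measurements, with a larger leading constant. Yang, Xiao and Zhu obtained mean infidelity $\mathcal O(d/N)$ with $\mathcal O(d)$ outcomes [10]. Five Haar-random bases retain a dimension-independent fraction of the quantum Fisher information at all states [11,12]. For $L$ bases retaining a fraction $f\le1/2$, the resulting guarantee is $2(Ld-1)/(f^2N)$, at least $8L$ times the GMB. Moreover, $f$ can approach $1/2$ only if $L$ diverges [11].

Here we obtain the exact leading constant for all $N\gg d$ with four bases. With five bases, we reduce the correction to order $(d/N)\log(N/d)$. The adapted bases are chosen to balance the Fisher information of the earlier ones, so the copies spent on locating the state are also used efficiently. Complete proofs are in the Supplementary Material (SM).

## II. Results

### A. Fisher symmetric sets of bases

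Let $\psi\in\mathbb C^d$ be the unknown unit vector, $\hat\psi$ its estimate, and $I=1-|\langle\psi,\hat\psi\rangle|^2$ the infidelity. Inner products are antilinear in the first argument, and $P_x$ is the projector onto $x^\perp$. Given an orthonormal basis $B=\{e_j\}$, we write $x_j=\langle e_j,x\rangle$.

For a unit vector $\varphi$, write $\varphi_j=|\varphi_j|u_j$ with $|u_j|=1$, and define
$$J^\varphi x=\sum_j u_j^2\,\overline{x_j}\,e_j. \tag{1}$$
This map is a *conjugation*, that is, an antiunitary involution. It fixes $\varphi$ and preserves $\varphi^\perp$. When no $\varphi_j$ vanishes, the Fisher information of $B$ at $\varphi$ in a direction $x\perp\varphi$ is
$$4\sum_j(\operatorname{Re}\bar u_jx_j)^2=2\|x\|^2+2\operatorname{Re}\langle x,J^\varphi x\rangle .$$
The quantum Fisher information is $4\|x\|^2$. Hence bases $B_i$, used with weights $w_i$, form an FSM at $\varphi$ exactly when the real-linear operator
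$$S=\sum_iw_i\,P_\varphi J_i^\varphi P_\varphi \tag{2}$$
vanishes.

Every conjugation $K$ of $\varphi^\perp$ comes from a basis. Take an orthonormal basis $f_1,\dots,f_{d-1}$ of $\varphi^\perp$ with $Kf_l=f_l$, and randomize it by a Haar-random real orthogonal matrix. Let $(O_{jl})$ be a fixed real orthogonal $d\times d$ matrix with $O_{j0}=1/\sqrt d$. Then
$$e_j=\frac{\varphi}{\sqrt d}+\sum_{l=1}^{d-1}O_{jl}f_l \tag{3}$$
is an orthonormal basis with $J^\varphi=K$ on $\varphi^\perp$. We call it a *flat basis* for $K$.

### B. Adaptive completion to a Fisher symmetric measurement

Suppose that three bases $B_1,B_2,B_3$, each of weight $w_1\le1/12$, have produced a first estimate $\varphi$. The remaining copies are divided into two blocks of equal weight $w_4=w_5$, measured in bases $B_4$ and $B_5$.

*Five bases.* On $\varphi^\perp$, consider
$$T=-\frac{w_1}{2w_4}\,(J_1^\varphi+J_2^\varphi+J_3^\varphi).$$
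This is an antilinear contraction with $\langle x,Ty\rangle=\langle y,Tx\rangle$. By the Takagi factorization of complex symmetric matrices, there is an orthonormal basis $\{b_l\}$ with $Tb_l=\cos\theta_l\,b_l$. The conjugations defined by $K_\pm b_l=e^{\pm i\theta_l}b_l$ satisfy $K_++K_-=2T$. We take $B_4$ and $B_5$ to be flat bases for $K_+$ and $K_-$. Then $S=0$, so the five bases together are an FSM at $\varphi$.

*Four bases.* We take $B_4$ to be a flat basis for $-J_1^\varphi$, and we reuse $B_5=B_1$. The last two blocks cancel in Eq. (2), so $\|S\|\le3w_1$.

Using later measurements to correct the information collected earlier is a known principle of classical adaptive design; see, for example, [13]. Here two bases make the correction exact at $\varphi$.

### C. Attaining the Gill-Massar bound with a finite sample

Define
$$\Delta_5=\frac dN\log\frac{eN}{d},\qquad \Delta_4=\sqrt{\Delta_5}.$$
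Expectations and probabilities refer to the outcomes and to the random choices of the protocol.

**Theorem.** *There is an absolute constant $C$ such that the following holds for $k\in\{4,5\}$, all $d\ge2$, all $N\ge Cd$, and every pure state $\psi$. The protocol of Sec. II D measures each copy in one of $k$ orthonormal bases, and*
$$\mathbb E\,I\le\frac{d-1}{N}\,(1+C\Delta_k). \tag{4}$$
*Moreover, $I$ can be coupled to a $\chi^2$ variable $Q$ with $2(d-1)$ degrees of freedom so that*
$$\mathbb E\big(\sqrt{NI}-\sqrt{Q/2}\big)^2\le C(d-1)\Delta_k. \tag{5}$$
*In particular, for $\delta_1,\delta_2\in(0,1)$, with probability at least $1-\delta_1-\delta_2$,*
$$\sqrt{NI}\le\left[d-1+\sqrt{2(d-1)\log\frac1{\delta_2}}+\log\frac1{\delta_2}\right]^{1/2}+\left[\frac{C(d-1)\Delta_k}{\delta_1}\right]^{1/2}. \tag{6}$$

Both corrections vanish whenever $N/d\to\infty$, however slowly. The first bracket in Eq. (6) is the leading expression of Ref. [9], and the second bounds the error of the Gaussian approximation.

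One nonprojective measurement reduces the number of outcomes further.

**Corollary.** *For $0<\gamma\le1$, there is a protocol with two bases, one rank-one POVM and a single adaptation that satisfies Eq. (4) with $k=4$ for all $d\ge2$ and $N\ge Cd$, where $C$ depends only on $\gamma$. It has $3d+\lceil\gamma d\rceil+16$ outcomes in total.*

The proof has three steps. First, three bases locate any fixed state with infidelity of order $d/n$ from $n$ copies each (SM, Sec. II). Second, the error of this estimate is spread over the outcomes and does not concentrate on those of small probability (SM, Sec. III). This permits a linearization when the mean count per outcome is only a large constant. Third, unitary covariance shows that the linearization error enters the mean infidelity only through its square (SM, Sec. IV).

### D. Estimation method

Set $t=1$ for $k=5$ and $t=\Delta_5^{1/4}$ for $k=4$, and let $n=\lfloor tN/16\rfloor$. The whole procedure is carried out in a reference frame rotated by a Haar-random unitary $W$. Ties and other arbitrary choices are settled by fixed measurable rules in that frame.

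**(0)** If $d\ge17$, draw independent Haar-random bases $B_1,B_2,B_3$. If $d\le16$, let $B_1,B_2$ be the Fourier bases of SM, Sec. II C, and measure $\mathcal O(\log N)$ copies in them to select $B_3$. Let $N_0$ be the number of copies used in this stage, and let $N'=N-N_0$. If needed to make $N'-3n$ even, this stage includes one extra copy, measured in $B_1$ and ignored.

**(1)** Measure $n_1=n_2=n_3=n$ copies in $B_1,B_2,B_3$. Write $B_i=\{e_{ij}\}_j$, and let $y_{ij}$ be the square root of the relative frequency of outcome $j$ in block $i$. Let $\varphi$ be a unit vector minimizing
$$\sum_{i\le3}\sum_j\big(y_{ij}-|\langle e_{ij},\varphi\rangle|\big)^2. \tag{7}$$

**(2)** Put $n_4=n_5=(N'-3n)/2$ and $w_i=n_i/N'$. Construct $B_4,B_5$ as in Sec. II B and measure $n_4$ copies in each. With $u_{ij}$ the phase of $\langle e_{ij},\varphi\rangle$, output $\hat\psi=\hat x/\|\hat x\|$, where
$$\hat x=\varphi+(1+S)^{-1}g,\qquad g=2P_\varphi\sum_{i=1}^5w_i\sum_jy_{ij}u_{ij}e_{ij}. \tag{8}$$

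Equation (7) defines a minimum Hellinger distance estimator [14], known in phase retrieval as amplitude least squares [15]. Equation (8) is a one-step correction in the sense of Le Cam [16].

## III. Discussion

Compared with Ref. [9], the sufficient sample size drops from $N\gg d^2$ to $N\gg d$, and the number of bases from seven to four. The five-basis correction is of smaller order in both $d$ and $N$. One adaptation suffices for $d\ge17$, and two suffice otherwise. By Eq. (4), five bases reach mean infidelity $\epsilon$ with $(d-1)/\epsilon+\mathcal O(d\log(e/\epsilon))$ copies, whereas any collective measurement needs at least $(d-1)/\epsilon-d$.

Our guarantees hold for each state, chosen independently of the random bases. Those of Refs. [10–12] hold for all states simultaneously after one draw. Fixing a suitable value of our randomness gives a deterministic protocol satisfying Eq. (4) on average over Haar-random states.

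We have not optimized the constants, and we do not give an efficient algorithm for the nonconvex problem (7). On multiqubit systems the bases are generally entangled, unlike the Pauli measurements of Ref. [17]. We leave open whether three bases can attain the GMB in every dimension, and whether the logarithm in $\Delta_5$ can be removed.

# Supplementary Material

## I. Preliminaries

### A. Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. Put
$$m=d-1,\qquad\mu=d/n,\qquad R=\mu^2\log(e/\mu).$$
For $N\ge Cd$ we have $N'\ge3N/4$, $10d\le n\le n_4$, $3w_1\le t/4$, and $d/N\le\mu\le32d/(tN)$. Also, $N_0\le1$ for $d\ge17$ and $N_0\le C\log N$ for $d\le16$. Consequently,
$$\frac{mN_0}{NN'}\le CR,\qquad R\le C\frac mN\Delta_k,\qquad\|S\|^2\le\Delta_k. \tag{S1}$$

Let $p_{ij}=|\langle e_{ij},\psi\rangle|^2$. Given the classical randomness other than $W$, only finitely many bases can occur in the rotated frame, and in that frame the state is Haar distributed. Hence all outcome probabilities are positive almost surely. We write $\langle e_{ij},\psi\rangle=\sqrt{p_{ij}}\,v_{ij}$, and we omit the block index $i$ when possible.

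Once the bases are chosen, multiplying $\varphi$ and all $u_{ij}$ by a common phase changes neither the estimated state nor $\|S\|$. In the analysis we therefore assume $\langle\psi,\varphi\rangle\ge0$ and set
$$h=\varphi-\psi,\qquad\|h\|^2\le2 .$$

### B. Scalar inequalities

For $a>0$ and $z\in\mathbb C$, let
$$\omega_a(z)=|z|\min(1,|z|/a)=\frac{|z|^2}{\max(|z|,a)}\le|z| .$$
This function bounds the error made in linearizing a modulus at an amplitude of size $a$. For $0<s\le1$,
$$\omega_a(z+z')\le4\omega_a(z)+4\omega_a(z'), \tag{S2}$$
$$|z|\min(1,|z'|/a)\le\omega_a(z)+\omega_a(z'), \tag{S3}$$
$$|z|\min(1,|z'|/a)\le s|z'|+\omega_a(z)/s. \tag{S4}$$
For the first two, replace both moduli by the larger one. For the third, distinguish $|z|\le sa$ from $|z|>sa$.

Suppose that $av+z=|av+z|u$ with $|u|=|v|=1$. The triangle inequality gives $a|u-v|\le2|z|$, so
$$|u-v|\le2\min(1,|z|/a). \tag{S5}$$
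Integrating the derivative of the modulus along a segment then gives
$$\Big||av+z+z'|-|av+z|-\operatorname{Re}(\bar vz')\Big|\le2|z'|\big[\min(1,|z|/a)+\min(1,|z'|/a)\big]. \tag{S6}$$

For block $i$, define
$$\Omega_i(x)=\sum_j\omega_{\sqrt{p_{ij}}}(x_j)^2,\qquad\kappa_i=\frac1n\sum_j\min\Big(1,\frac1{np_{ij}}\Big).$$
Here $(x_j)$ is either an array indexed by outcomes or the coordinates of a vector in $B_i$. Thus $\kappa_i$ is the value of $\Omega_i$ on the constant array $n^{-1/2}$.

### C. Counting noise

For a block with $\nu=n_i\ge n$ copies, define
$$\xi_j=y_j-\sqrt{p_j},\qquad\zeta_j=\frac{y_j^2-p_j}{2\sqrt{p_j}},\qquad\zeta'_j=\zeta_j\mathbf 1\{\nu p_j\ge1\}.$$
In this subsection, expectations are conditional on everything preceding the block, including its basis.

**Lemma 1.** *For every $a\in\mathbb C^d$,*
$$\mathbb E\Big|\sum_ja_j\zeta_j'\Big|^4\le\frac{C\|a\|^4}{n^2},\qquad\mathbb E\xi_j^4\le\frac C{n^2},\qquad\mathbb E\|\xi-\zeta'\|^2+\mathbb E\|\zeta-\zeta'\|^2\le C\kappa_i .$$

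*Proof.* The sum is the centered mean of $\nu$ independent copies of the variable $Y$ that equals $a_j\mathbf 1\{\nu p_j\ge1\}/(2\sqrt{p_j})$ on outcome $j$. We have $\mathbb E|Y|^2\le\|a\|^2$ and $\mathbb E|Y|^4\le\nu\|a\|^4$. The fourth moment of the centered mean is at most $C[\nu^{-3}\mathbb E|Y|^4+\nu^{-2}(\mathbb E|Y|^2)^2]$, which proves the first bound.

If $\nu p_j\ge1$, use $|\xi_j|\le2|\zeta_j|$ and $\zeta_j-\xi_j=\xi_j^2/(2\sqrt{p_j})$. These give $\mathbb E\xi_j^4\le C/\nu^2$ and $\mathbb E(\xi_j-\zeta_j)^2\le C/(\nu^2p_j)$.

If $\nu p_j<1$, then $\xi_j^2\le\max(y_j^2,p_j)$ gives $\mathbb E\xi_j^4\le3/\nu^2$, while $\mathbb E\zeta_j^2\le1/\nu$. Summing over $j$ and using $\nu\ge n$ completes the proof. ∎

By the Cauchy-Schwarz inequality,
$$\mathbb E\|\xi\|^4+\mathbb E\|\zeta'\|^4\le C\mu^2. \tag{S7}$$
Since $\omega_{\sqrt p}(z)^2=\min(|z|^2,|z|^4/p)$, every random array $Y$ and every $K\ge1$ satisfy
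$$\max_j\mathbb E|Y_j|^4\le K/n^2\quad\Longrightarrow\quad\mathbb E\,\Omega_i(Y)\le K\kappa_i. \tag{S8}$$

## II. Stability of three bases

For a Hermitian matrix $X$, let $\mathcal D(X)=(\langle e_{ij},Xe_{ij}\rangle)_{i\le3,\,j}\in\mathbb R^{3d}$. Then $\|\mathcal D(X)\|_1\le3\|X\|_{\rm tr}$. For $\theta\in[0,\pi/2]$ and a unit vector $w\perp\psi$, put
$$M(\theta,w)=\cos\theta\,(\psi w^\dagger+w\psi^\dagger)+\sin\theta\,(ww^\dagger-\psi\psi^\dagger).$$
This matrix has rank two and nonzero eigenvalues $\pm1$. For $x=\cos\theta\,\psi+\sin\theta\,w$, we have
$$xx^\dagger-\psi\psi^\dagger=\sin\theta\,M(\theta,w).$$
The stability constant at $\psi$ is
$$\eta=\min\Big\{1,\ \min_{\theta,w}\|\mathcal D(M(\theta,w))\|_1\Big\}.$$

**Proposition 2.** *There is an event $\mathcal G$, determined before stage (1), with $\mathbb P(\mathcal G^c)\le N^{-2}$ and, for $i\le3$,*
$$\mathbb E\kappa_i\le CR,\qquad\mathbb E[\mathbf 1_{\mathcal G}\,\eta^{-12}]\le C,\qquad\mathbb E[\mathbf 1_{\mathcal G}\,\eta^{-12}\kappa_i]\le CR .$$

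The rest of this section proves the proposition. The method for large $d$ is the standard combination of a small-ball estimate and a net; compare the five-basis results of Refs. [11,12]. Three bases suffice here because $\psi$ is fixed.

### A. One Haar-random basis

**Lemma 3.** *If $M$ is Hermitian of rank two with nonzero eigenvalues $\pm1$, and $\{e_j\}$ is Haar random, then*
$$\mathbb P\Big[\sum_j|\langle e_j,Me_j\rangle|\le r\Big]\le(2r)^m .$$

*Proof.* Put $D_j=\langle e_j,Me_j\rangle$. For $m=1$, $D_1=-D_2$ is uniform on $[-1,1]$, and the claim follows.

For $m\ge2$, write $M=ab^\dagger+ba^\dagger$ with $a,b$ orthonormal. Then $D_j=2|a_j|z_j$, where $z_j=\operatorname{Re}(\bar a_jb_j)/|a_j|$. Given $(a_j)$, the vector $z$ lies in the real hyperplane orthogonal to $(|a_j|)$. It is distributed as the projection of a uniform point of $S^{2m-1}$ onto $m$ coordinates, so its density is at most $\Gamma(m)/[\pi^{m/2}\Gamma(m/2)]$.

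The map $z\mapsto(D_1,\dots,D_m)$ has Jacobian $2^m\prod_{j=1}^d|a_j|$. Since $(|a_j|^2)$ is uniform on the simplex,
$$\mathbb E\prod_j|a_j|^{-1}=\frac{m!\,\pi^{d/2}}{\Gamma(d/2)}.$$
The $\ell_1$ ball of radius $r$ in $\mathbb R^m$ has volume $(2r)^m/m!$. By the duplication formula, the probability is therefore at most
$$r^m\frac{\sqrt\pi\,\Gamma(m)}{\Gamma(m/2)\,\Gamma((m+1)/2)}=2^{m-1}r^m.\qquad∎$$

In a Haar-random basis, each $p_j$ has density at most $d$. Splitting the integral at $1/n$ and $1/d$ gives
$$\mathbb E\min\Big(1,\frac1{np_j}\Big)\le\mu\Big(2+\log\frac1\mu\Big). \tag{S9}$$
Thus $\mathbb E\kappa_i\le CR$ whenever $B_i$ is Haar distributed.

### B. Dimensions $d\ge17$

Let $\mathcal G$ be the whole probability space. For $0<r<1$, the pairs $(\theta,w)$ admit a net of at most $(3/r)^{2m+1}$ points, with mesh $r$ in each factor. The map $M$ is Lipschitz in trace norm with an absolute constant. Hence $\eta\le r$ implies $\|\mathcal D(M)\|_1\le Cr$ at some point of the net. Applying Lemma 3 to the three independent bases gives
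$$\mathbb P[\eta\le r]\le(3/r)^{2m+1}(Cr)^{3m}\le(C'r)^{m-1}.$$
Since $m-1\ge15$ and probabilities are at most one,
$$\mathbb P[\eta\le r]\le Cr^{15}\qquad(r>0). \tag{S10}$$
In particular, $\mathbb E\eta^{-12}\le C$.

Next we condition on one small outcome probability. Write the corresponding basis vector, up to a phase, as $e=\sin\alpha\,\psi+\cos\alpha\,w$ with $w\perp\psi$. Then $\mathbb P[\alpha>a]=\cos^{2m}a$, and $w$ is uniform and independent of $\alpha$. Given $e$, the other vectors form a Haar-random basis of $e^\perp$.

Rotating this whole basis in the plane of $\psi$ and $w$ carries its conditional law given $\alpha=a$ to its conditional law given $\alpha=a'$. The rotation changes $\eta$ by at most $4|a-a'|$. Therefore
$$\mathbb P[\eta\le r\mid\alpha=a]\le\mathbb P[\eta\le5r\mid\alpha=a']\qquad\text{for }a\le a'\le a+r/\sqrt d .$$
If $\sin^2a\le1/d$ and $r\le1$, this interval has probability at least
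$$\cos^{2m}a\,\big[1-\cos^{2m}(r/\sqrt d)\big]\ge cr^2 .$$
Integrating over $a'$ and using Eq. (S10) gives $\mathbb P[\eta\le r\mid\alpha=a]\le Cr^{13}$. Thus $\mathbb E[\eta^{-12}\mid p_{ij}]\le C$ on $\{p_{ij}\le1/d\}$, and
$$\mathbb E\Big[\eta^{-12}\min\Big(1,\frac1{np_{ij}}\Big)\Big]\le C\,\mathbb E\min\Big(1,\frac1{np_{ij}}\Big)+\mu\,\mathbb E\eta^{-12}.$$
Summing over $j$ and using Eq. (S9) proves Proposition 2 for $d\ge17$.

### C. Dimensions $d\le16$

Here two bases leave finitely many candidates, and a third separates them. A related strategy appears in Ref. [18]. We use the classical finite ambiguity of Fourier phase retrieval.

Identify $x\in\mathbb C^d$ with the polynomial $F_x$ of degree at most $m$ whose coefficients are its entries. Let $B_1$ and $B_2$ be the orthonormal bases with amplitudes $F_x(z)/\sqrt d$, where $z$ runs over the roots of $z^d=1$ and $z^d=-1$, respectively. Let $p(x)$ collect their $2d$ probabilities.

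These probabilities determine the trigonometric polynomial $|F_x|^2$ on the unit circle. Hence they determine the nonzero polynomial $F_x(z)\,z^m\overline{F_x(1/\bar z)}$, which has finitely many divisors up to scalars. Each fiber of $p$ therefore contains finitely many states.

Fix a fiber and a state $\psi$ in it. Consider the matrices $M(\theta,w)$ whose diagonals vanish in both $B_1$ and $B_2$. Those with $\theta>0$ correspond to other states of the fiber, so there are finitely many. Those with $\theta=0$ correspond to unit vectors in the real subspace
$$\mathcal K=\{w\perp\psi:\operatorname{Re}(\bar\psi_jw_j)=0\text{ for all }2d\text{ outcomes}\}.$$
If $w,iw\in\mathcal K$, then $F_\psi F_w$ has $2d$ zeros and degree at most $2m$, so $w=0$. Thus $\dim_{\mathbb R}\mathcal K\le m$, and the unit sphere of $\mathcal K$ has an $r$-net of size $\mathcal O(r^{1-m})$. By Lemma 3 and a union bound with $r\to0$, almost every third basis gives all these matrices a nonzero diagonal.

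For every $q$ in the image of $p$, we can therefore choose a basis $B(q)$ for which $\eta>0$ on the whole fiber of $q$. Since $\eta$ is continuous in $\psi$, compactness gives $r(q)>0$ such that
$$\|p(\psi)-q\|_\infty\le3r(q)\quad\Longrightarrow\quad\eta\ge r(q).$$
Cover the image of $p$ by finitely many balls with centers $q_l$ and radii $r(q_l)$. Let $r_0$ be the smallest radius over all $l$ and all $d\le16$.

In stage (0), measure $\lceil C\log N\rceil$ copies in each of $B_1,B_2$, obtaining frequencies $\hat p$. Choose $B_3=B(q_l)$ for the first $l$ with $\|\hat p-q_l\|_\infty\le2r(q_l)$, or take $l=1$ if there is none.

Let $\mathcal G=\{\|\hat p-p(\psi)\|_\infty\le r_0\}$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le N^{-2}$. On $\mathcal G$, a suitable $l$ exists and $\eta\ge r_0$. Finally, $B_1,B_2,B_3$ belong to a fixed list of bounded size, and each member of the list is Haar distributed after rotation by $W$. Summing Eq. (S9) over the list gives $\mathbb E\kappa_i\le CR$. This completes the proof of Proposition 2. ∎

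## III. Error analysis of the first estimate

**Proposition 4.** *We have $\mathbb E\|h\|^4\le C\mu^2$ and, for $i=1,\dots,5$,*
$$\mathbb E\kappa_i+\mathbb E\,\Omega_i(h)\le CR .$$

The trivial estimate $\Omega_i(h)\le\|h\|^2$ gives only order $\mu$. We gain the second factor by comparing $h$ with a linear function of the noise.

In Secs. III A and III B, we condition on stage (0) and assume $\eta>0$. Arrays are indexed by all $3d$ outcomes of stage (1), and we write $\Omega=\sum_{i\le3}\Omega_i$ and $\kappa=\sum_{i\le3}\kappa_i$.

### A. Error in the 2-norm

Let $\mathcal A(x)=(|x_j|)_j\in\mathbb R^{3d}$. By the Cauchy-Schwarz inequality,
$$\|\mathcal D(xx^\dagger-x'x'^\dagger)\|_1\le\sqrt3\,(\|x\|+\|x'\|)\,\|\mathcal A(x)-\mathcal A(x')\|. \tag{S11}$$
The minimality of $\varphi$ gives $\|y-\mathcal A(\varphi)\|\le\|\xi\|$, so $\|\mathcal A(\varphi)-\mathcal A(\psi)\|\le2\|\xi\|$. Write $\varphi=\cos\theta\,\psi+\sin\theta\,w$. Since $\|h\|\le\sqrt2\sin\theta$, the definition of $\eta$ gives
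$$\|h\|\le C\|\xi\|/\eta. \tag{S12}$$
Equation (S7) and Proposition 2 now yield $\mathbb E\|h\|^4\le C\mu^2+4N^{-2}\le C\mu^2$.

### B. Comparison with a linear estimator

We first remove the normalization constraint. Since $\|y\|^2=3$ and $\|\mathcal A(x)\|^2=3\|x\|^2$, the vector $\tilde x=\lambda\varphi$ with $\lambda=\langle y,\mathcal A(\varphi)\rangle/3$ minimizes $\|y-\mathcal A(x)\|$ over all of $\mathbb C^d$. Moreover,
$$\|\tilde x-\varphi\|=\|y-\mathcal A(\varphi)\|^2/6\le\|\xi\|^2/6. \tag{S13}$$

Let $V=\{x:\operatorname{Im}\langle\psi,x\rangle=0\}$, and define the real-linear map $L:V\to\mathbb R^{3d}$ by $(Lx)_j=\operatorname{Re}(\bar v_jx_j)$. Write $x\in V$ as $a\psi+bw$, with $a$ real, $b\ge0$ and $w\perp\psi$ a unit vector. Then
$$x\psi^\dagger+\psi x^\dagger=2a\psi\psi^\dagger+bM(0,w).$$
Its image under $\mathcal D$ has entries summing to $6a$, and has $\ell_1$ norm at least $b\eta-6|a|$. It follows that
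$$\|\mathcal D(x\psi^\dagger+\psi x^\dagger)\|_1\ge\eta\|x\|/3. \tag{S14}$$
The entries on the left are $2\sqrt{p_j}(Lx)_j$, so $\|Lx\|\ge c\eta\|x\|$.

Let $h_*\in V$ minimize $\|\zeta'-Lh_*\|$, and put
$$r=\zeta'-Lh_*,\qquad G=\|\xi-\zeta'\|^2+\Omega(r)+\Omega(h_*).$$
The residual $r$ is orthogonal to the range of $L$. Both $h_*$ and $r$ are real-linear functions of $\zeta'$ with operator norm at most $C/\eta$. By Lemma 1, each of their coordinates has fourth moment at most $C\eta^{-4}/n^2$. Thus Eq. (S8) gives
$$\mathbb E[G\mid\text{stage (0)}]\le C\eta^{-4}\kappa. \tag{S15}$$

*Small noise.* Suppose that $\|\xi\|+\|\zeta'\|\le c_0\eta^2$, with $c_0$ a small absolute constant. By Eqs. (S12) and (S13) and the bound on $h_*$, both $\tilde x$ and $x_*=\psi+h_*$ lie within $\eta/36$ of $\psi$. Put
$$q=\tilde x-x_*\in V,\qquad D=\mathcal A(\tilde x)-\mathcal A(x_*).$$
If $x_0$ is the midpoint of $\tilde x$ and $x_*$, then $\tilde x\tilde x^\dagger-x_*x_*^\dagger=qx_0^\dagger+x_0q^\dagger$. Replacing $x_0$ by $\psi$ changes the image under $\mathcal D$ by at most $\eta\|q\|/6$ in $\ell_1$ norm. Equations (S11) and (S14), together with the Lipschitz property of $\mathcal A$, give
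$$c\eta\|q\|\le\|D\|\le\sqrt3\|q\|. \tag{S16}$$

We have $y-\mathcal A(x_*)=r+r'$, where
$$r'=(\xi-\zeta')-\big[\mathcal A(x_*)-\mathcal A(\psi)-Lh_*\big].$$
Equation (S6) with $z=0$ shows that $\|r'\|\le C\sqrt G$. The minimality of $\tilde x$ gives $\|r+r'-D\|\le\|r+r'\|$. Since $r\perp Lq$,
$$\|D\|^2\le2\langle r,D-Lq\rangle+2\langle r',D\rangle .$$
For $0<s\le1$, Eq. (S6) followed by Eqs. (S3) and (S4) yields
$$\begin{aligned}|\langle r,D-Lq\rangle|&\le2\sum_j|q_j||r_j|\Big[\min\Big(1,\frac{|h_{*j}|}{\sqrt{p_j}}\Big)+\min\Big(1,\frac{|q_j|}{\sqrt{p_j}}\Big)\Big]\\&\le6s\|q\|^2+\frac Cs\|q\|\sqrt G .\end{aligned}$$
Combining these estimates with Eq. (S16), we find
$$c\eta^2\|q\|^2\le12s\|q\|^2+\frac Cs\|q\|\sqrt G .$$
Taking $s$ to be a small multiple of $\eta^2$ gives $\|q\|^2\le C\eta^{-8}G$. Since $h=h_*+q+(\varphi-\tilde x)$, Eqs. (S2) and (S13) imply
$$\Omega(h)\le C\eta^{-8}\big(G+\|\xi\|^4+\|\zeta'\|^4\big). \tag{S17}$$

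*Large noise.* If $\|\xi\|+\|\zeta'\|>c_0\eta^2$, Eq. (S17) still holds with a larger constant, because $\Omega(h)\le3\|h\|^2\le6$.

By Eqs. (S7) and (S15), the conditional mean of $\Omega(h)$ is at most $C\eta^{-12}(\kappa+\mu^2)$. We use this bound on $\mathcal G$ and the bound $6$ on $\mathcal G^c$. Proposition 2 then proves Proposition 4 for $i\le3$. It also covers $i=5$ when $B_5=B_1$.

### C. The adapted bases

In a flat basis $|\varphi_j|=1/\sqrt d$, so $\max(\sqrt{p_j},|h_j|)\ge1/(2\sqrt d)$. Consequently,
$$\Omega_i(h)\le4d\sum_j|h_j|^4,\qquad\kappa_i\le\frac1n\sum_j\Big(\frac{4d}n+4d|h_j|^2\Big)=4\mu\,(\mu+\|h\|^2).$$
Condition on stage (1). The sum in Eq. (3) is uniform on a sphere of radius at most one in the real $m$-dimensional fixed space of $K$. A uniform unit vector in $\mathbb R^m$ has coordinate fourth moment $3/[m(m+2)]$. Splitting $P_\varphi h$ into real and imaginary parts relative to that space gives $\mathbb E[|h_j|^4\mid\text{stage (1)}]\le C\|h\|^4/d^2$. Hence $\mathbb E\kappa_i+\mathbb E\Omega_i(h)\le C\mu^2$, which completes the proof of Proposition 4. ∎

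## IV. Attaining the Gill-Massar bound

### A. Average infidelity and the score

Let $e^{(l)}$ be the basis vector observed on copy $l$, including the copies of stage (0). Define
$$\sigma_l=\frac{P_\psi e^{(l)}}{\langle\psi,e^{(l)}\rangle},\qquad H=\frac1N\sum_{l=1}^N\sigma_l,\qquad X=\langle\hat\psi,\psi\rangle P_\psi\hat\psi .$$
Given the past and the current basis, $\sigma_l$ has mean $P_\psi\sum_j\psi_je_j=0$ and mean squared norm $\sum_j\|P_\psi e_j\|^2=m$. Thus the $\sigma_l$ are martingale differences, and
$$\mathbb E\|H\|^2=m/N. \tag{S18}$$

The next lemma combines the differentiation used in the Cramér-Rao inequality with covariance.

**Lemma 5.** *We have $\mathbb EI\le m/N+\mathbb E\|X-H\|^2+\mathbb EI^2$.*

*Proof.* The rotation $W$ makes the protocol unitarily covariant. Therefore
$$\mathbb E_\psi[\hat\psi\hat\psi^\dagger]=a\,\psi\psi^\dagger+(1-a)\mathbb 1/d$$
for some $a\le1$ independent of $\psi$. We differentiate this identity at $s=0$ along $\psi_s=\cos s\,\psi+\sin s\,w$, where $w\perp\psi$ is a unit vector.

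Given the classical randomness, there are $d^N$ possible records. Each has probability $\prod_l|\langle e^{(l)},\psi_s\rangle|^2$, whose derivative is uniformly bounded. We may therefore differentiate under the expectation. The logarithmic derivative of this probability at $s=0$ is $2N\operatorname{Re}\langle w,H\rangle$, so
$$2N\,\mathbb E\big[\hat\psi\hat\psi^\dagger\operatorname{Re}\langle w,H\rangle\big]=a\,(w\psi^\dagger+\psi w^\dagger).$$
The real part of the matrix element between $w$ and $\psi$ is
$$2N\,\mathbb E[\operatorname{Re}\langle w,X\rangle\operatorname{Re}\langle w,H\rangle]=a.$$
Summing over a real orthonormal basis of $\psi^\perp$, which has $2m$ elements, gives $\mathbb E\operatorname{Re}\langle X,H\rangle=am/N$. By Eq. (S18),
$$\mathbb E\|X\|^2=\mathbb E\|X-H\|^2+(2a-1)m/N .$$
The claim follows from $\|X\|^2=I-I^2$ and $a\le1$. ∎

### B. Expansion of the final estimate

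**Proposition 6.** *We have $\mathbb E\|X-H\|^2+\mathbb EI^2\le Cm\Delta_k/N$.*

*Proof.* Let $\xi_i$ be the noise array of block $i$, and put $\Lambda=\|h\|+\sum_i\|\xi_i\|$. By Proposition 4 and Eq. (S7), $\mathbb E\Lambda^4\le C\mu^2$.

Since $P_\varphi\sum_j|\varphi_j|u_je_j=0$, we can replace $y_j$ by $y_j-|\varphi_j|$ in Eq. (8). Hence $\|g\|\le2\Lambda$ and $\|\hat x-\psi\|\le C\Lambda$. Also $\|\hat x\|\ge1$, because $\hat x-\varphi\perp\varphi$. Therefore
$$I\le C\Lambda^2,\qquad\|X-P_\psi\hat x\|=\frac{|\langle\hat x,\psi-\hat x\rangle|}{\|\hat x\|^2}\,\|P_\psi\hat x\|\le C\Lambda^2. \tag{S19}$$

For each outcome, $\sqrt{p_j}-\operatorname{Re}(\bar u_j\psi_j)=\sqrt{p_j}\,|u_j-v_j|^2/2$. Equations (S3) and (S5) give
$$\big|y_ju_j-\operatorname{Re}(\bar u_j\psi_j)u_j-\xi_jv_j\big|\le4\omega_{\sqrt{p_j}}(h_j)+2\omega_{\sqrt{p_j}}(\xi_j).$$
Moreover, $2\sum_j\operatorname{Re}(\bar u_j\psi_j)u_je_j=\psi+J^\varphi\psi$. It follows that
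$$g=(1+S)P_\varphi\psi+P_\varphi(H'+b),\qquad H'=2\sum_iw_i\sum_j\xi_{ij}v_{ij}e_{ij},$$
with a remainder satisfying $\|b\|^2\le C\sum_i[\Omega_i(h)+\Omega_i(\xi_i)]$. Lemma 1, Eq. (S8) and Proposition 4 give $\mathbb E\|b\|^2\le CR$.

Since $\varphi+P_\varphi\psi=\psi+\|h\|^2\varphi/2$, we obtain
$$\hat x-\psi=\tfrac12\|h\|^2\varphi+(1+S)^{-1}P_\varphi(H'+b).$$
Now use $\|P_\varphi-P_\psi\|\le\|h\|$, $\|H'\|\le2\Lambda$, $\|(1+S)^{-1}-1\|\le2\|S\|$, and $H\perp\psi$. Together with Eq. (S19), these give
$$\|X-H\|\le C\big(\Lambda^2+\|b\|+\|P_\psi H'-H\|+\|S\|\,\|H\|\big). \tag{S20}$$

It remains to compare $P_\psi H'$ with $H$. The mean of $\sigma_l$ over the $N'$ copies of stages (1) and (2) is
$$H_1=2P_\psi\sum_iw_i\sum_j\zeta_{ij}v_{ij}e_{ij}.$$
Lemma 1 and Proposition 4 give $\mathbb E\|P_\psi H'-H_1\|^2\le CR$. Orthogonality of martingale differences gives
$$\mathbb E\|H-H_1\|^2=\frac{mN_0}{NN'}\le CR. \tag{S21}$$
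Squaring Eq. (S20) and using Eqs. (S1), (S18) and (S19) proves the proposition. ∎

Lemma 5 and Proposition 6 prove Eq. (4).

## V. High-probability bounds

### A. Gaussian approximation of one block

We use the following theorem of Rio [19]. Let $Y_1,\dots,Y_K$ be independent copies of a real variable $Y$ with mean zero and variance one. Then $K^{-1/2}\sum_lY_l$ can be coupled to a standard normal variable with mean squared difference at most $C\,\mathbb EY^4/K$.

**Lemma 7.** *Conditionally on the past and on $B_i$, the array $2\sqrt{n_i}\,\zeta$ can be coupled to a standard Gaussian vector $z$ of the hyperplane $(\sqrt p)^\perp\subset\mathbb R^d$ so that*
$$\mathbb E\|2\sqrt{n_i}\,\zeta-z\|^2\le Cn\kappa_i.$$

*Proof.* Put $\nu=n_i$, order the outcomes so that $p_1\le\dots\le p_d$, and denote their counts by $k_j$. For $j\le m$, set
$$T_j=\sum_{l\ge j}p_l,\qquad K_j=\sum_{l\ge j}k_l,\qquad q_j=\frac{p_j}{T_j}\le\frac12,\qquad Y_j=\frac{k_j-q_jK_j}{\sqrt{\nu p_j(1-q_j)}} .$$
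Given the earlier counts, $k_j$ is binomial with parameters $K_j$ and $q_j$. The $Y_j$ are therefore uncorrelated and have unit variance. They are linear functions of $2\sqrt\nu\,\zeta$, whose covariance is the identity on $(\sqrt p)^\perp$. Hence they are its coordinates in an orthonormal basis of that hyperplane.

A standardized Bernoulli variable with parameter $q$ has fourth moment at most $1/[q(1-q)]$. Applying Rio's theorem successively, conditionally on the earlier counts, gives standard normal variables $z_j$, each independent of its past, with
$$\mathbb E\Big(k_j-q_jK_j-\sqrt{K_jq_j(1-q_j)}\,z_j\Big)^2\le C .$$
In addition,
$$\mathbb E\Big(\sqrt{K_j/(\nu T_j)}-1\Big)^2\le\frac{\operatorname{Var}K_j}{(\nu T_j)^2}\le\frac1{\nu p_j}.$$
Thus $\mathbb E(Y_j-z_j)^2\le\min\{4,\,C/(\nu p_j)\}$. Summing over $j$ proves the lemma. ∎

### B. Combination of the stages

Regard $\psi^\perp$ as a real space of dimension $2m$. Let $z_i$ be the Gaussian vector that Lemma 7 assigns to block $i$. The vector $\sum_jz_{ij}v_{ij}e_{ij}$ has conditional covariance $(1+J_i^\psi)/2$ on $\psi^\perp$. Define
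$$Z_1=\sum_{i\le3}\sqrt{w_i}\sum_jz_{ij}v_{ij}e_{ij},\qquad Z_2=\sum_{i\ge4}\sqrt{w_i}\sum_jz_{ij}v_{ij}e_{ij}.$$
Lemma 7 and Proposition 4 give
$$\mathbb E\|\sqrt{N'}H_1-Z_1-Z_2\|^2\le CnR. \tag{S22}$$

Given stage (0), $Z_1$ is a centered Gaussian with covariance $\Sigma_1\le\frac14$. Given everything before the measurements of stage (2), including $Z_1$, the vector $Z_2$ is a centered Gaussian with some covariance $\Sigma_2$. These covariances satisfy
$$\Sigma_1+\Sigma_2=\tfrac12(1+S^\psi),\qquad S^\psi=\sum_iw_iP_\psi J_i^\psi P_\psi .$$
On an extended probability space, write $Z_2=\Sigma_2^{1/2}Z'$, with $Z'$ standard Gaussian and independent of that past. Put
$$Z=Z_1+(\tfrac12-\Sigma_1)^{1/2}Z' .$$
Then $Z$ is Gaussian with covariance $\frac12$, so $Q=2\|Z\|^2$ is $\chi^2$ with $2m$ degrees of freedom.

For positive semidefinite $A,B$ with $B\ge\frac12$, taking matrix elements between their eigenbases gives $\|A-B\|_{\rm HS}\le2\|A^2-B^2\|_{\rm HS}$. Therefore
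$$\mathbb E\|Z-Z_1-Z_2\|^2\le\mathbb E\|S^\psi\|_{\rm HS}^2.$$
Comparing $S^\psi$ with $S$ through Eq. (1), we find
$$\|S^\psi\|_{\rm HS}^2\le C\Big(m\|S\|^2+\|h\|^2+\sum_{i,j}|u_{ij}-v_{ij}|^2\Big).$$
By Eq. (S5), and Eq. (S3) with $z=n^{-1/2}$, the last sum is at most $8n\sum_i[\kappa_i+\Omega_i(h)]$. Also, $\mathbb E\|h\|^2\le C\mu\le CnR$. Proposition 4 and Eq. (S1) give
$$\mathbb E\|Z-Z_1-Z_2\|^2\le Cm\Delta_k. \tag{S23}$$

Next, $(\sqrt N-\sqrt{N'})^2\,\mathbb E\|H_1\|^2\le mN_0/N'\le CNR$. Combining this with Proposition 6 and Eqs. (S21)–(S23) yields
$$\mathbb E\|\sqrt NX-Z\|^2\le Cm\Delta_k .$$
Since $0\le\sqrt I-\|X\|\le I$ and $N\,\mathbb EI^2\le Cm\Delta_k$, Eq. (5) follows.

The Laurent-Massart inequality [20] states that $\mathbb P[Q/2\ge m+\sqrt{2mx}+x]\le e^{-x}$ for $x>0$. Taking $x=\log(1/\delta_2)$ and applying Markov's inequality to Eq. (5) proves Eq. (6). This completes the proof of the Theorem. ∎

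## VI. Estimation with three measurement settings

Let $d'=d+\lceil\gamma d\rceil+16\le10d$, and embed $\mathbb C^d$ in $\mathbb C^{d'}$. Run the $k=4$ protocol with $B_1$ Haar random in $\mathbb C^d$ and with $B_2=B_3$ equal to one independent Haar-random basis of $\mathbb C^{d'}$. On $\mathbb C^d$, the latter is a rank-one POVM with $d'$ outcomes. No preliminary selection is made in any dimension, so $N_0\le1$. The three settings $B_1,B_2,B_4$ have $2d+d'$ outcomes.

Applying Lemma 3 in dimensions $d$ and $d'$, the net argument of Sec. II B gives
$$\mathbb P[\eta\le r]\le(3/r)^{2m+1}(Cr)^{m+d'-1}\le(C_\gamma r)^{d'-d-1},$$
where we used $d'-d-1\ge\gamma d$. Since $d'-d-1\ge15$, Eq. (S10) holds with a constant depending on $\gamma$. Equation (S9) and the rotation argument apply to the larger basis with $d'$ in place of $d$. Thus Proposition 2 holds for every $d\ge2$.

Section III uses only that proposition, the noise bounds, the identity $\sum_j|x_j|^2=\|x\|^2$, and the trace-norm bound on $\mathcal D$. All of these hold for the larger basis.

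In Eqs. (2) and (8) and in Sec. IV, let $P_x$ be the projector onto the complement of $x$ *within* $\mathbb C^d$. We still have
$$\|S\|\le3w_1,\qquad P_\varphi J_i^\varphi\psi=P_\varphi J_i^\varphi P_\varphi\psi,\qquad\sum_j\|P_\psi e_{ij}\|^2=m.$$
The protocol remains covariant under the unitaries of $\mathbb C^d$. The proofs of Lemma 5 and Proposition 6 therefore apply as written, with at most $(d')^N$ records, and the Corollary follows. ∎
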